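# Finite Length of Enhanced Proximal DC Algorithms for Structured Nonsmooth DC Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the enhanced proximal difference-of-convex (DC) algorithms of Lu, Zhou and Sun, in which the subtracted function is the supremum of a compact family of smooth convex functions. Their Kurdyka–Łojasiewicz (KL) theorem on convergence of the entire sequence requires a finite family with a single, well separated active member at every accumulation point. They left the infinite case open. We remove these restrictions. The iterates have finite length and converge to an $(\alpha,\eta)$-D-stationary point if, at one accumulation point, the objective has the KL property and the gradients of the family are uniformly locally Lipschitz. The rate is determined by the KL exponent of the objective itself. No Lipschitz condition is needed if the first component is smooth or both components are definable. We also lower the iteration complexity from $O(\epsilon^{-2})$ to a tight $O(\epsilon^{-1})$, and to $o(\epsilon^{-1/2})$ under the conditions above. For definable problems we give a convergent variant with two proximal steps per iteration. Three examples mark the limits of these results. In one, the algorithms diverge although the objective is a convex quadratic on a ball and the family has two members.

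**Keywords:** nonsmooth DC program, D-stationary point, proximal DCA, extrapolation, KL property, iteration complexity

**AMS subject classifications:** 90C26, 90C30, 65K05

## 1 Introduction

DC programs with two nonsmooth components are common in sparse and low-rank estimation. The class studied here is that of Lu, Zhou and Sun [14]:

$$\min_{x\in\mathbb R^n}F(x):=f(x)-g(x),\qquad f=f_s+f_n,\qquad g(x)=\max_{y\in\mathcal Y}\psi(x,y).\tag{1.1}$$

The following conditions are in force everywhere below.

**Assumption 1.**

(a) *$f_n$ is proper, closed and convex.*

(b) *$f_s$ is convex on $\mathbb R^n$ and has an $L$-Lipschitz gradient, where $L\ge0$.*

(c) *$\mathcal Y\subset\mathbb R^m$ is nonempty and compact. For an open convex set $\Omega\supseteq\operatorname{dom}f_n$, the function $\psi$ is continuous on $\Omega\times\mathcal Y$, and each $\psi(\cdot,y)$ is convex and $C^1$ on $\Omega$.*

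(d) *$F$, extended by $+\infty$ outside $\operatorname{dom}f_n$, is lower semicontinuous and has a finite infimum $F^*$.*

This is the setting of [14]. Lower semicontinuity, which is used there too, is automatic if $\Omega$ contains the closure of $\operatorname{dom}f_n$.

The proximal DC algorithm (PDCA) and its extrapolated version [19] linearize $g$ with one subgradient. Liu, Pong and Takeda [13] proved that the iterates converge to a critical point if a potential built from the conjugate of $g$ has the KL property. A critical point may still admit descent directions. For finite $\mathcal Y$, the enhanced DC algorithm (EDCA) of Pang, Razaviyayn and Alvarado [15] avoids such points by trying every index that is active up to a tolerance $\tilde\eta>0$.

Lu, Zhou and Sun [14] introduced two extrapolated proximal versions of EDCA, namely EPDCA$_1$ for finite $\mathcal Y$ and EPDCA$_2$ for compact $\mathcal Y$. They showed that all accumulation points are $(\alpha,\eta)$-D-stationary. They also showed that $O(\epsilon^{-2})$ iterations give an $\epsilon$-approximate such point if $F$ is Lipschitz on the initial level set.

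Their theorem on the entire sequence [14, Theorem 3] concerns EPDCA$_1$. Unless some accumulation point is isolated, it assumes locally Lipschitz gradients and the KL property of $F(x)+\frac c2\|x-x'\|^2$. It further assumes that at every accumulation point one index is active and all others lie more than $2\tilde\eta$ below it. This excludes the ties for which the algorithms were designed. Convergence of the entire sequence of EPDCA$_2$ is posed as an open question in [14, Remark 5].

For finite $\mathcal Y$, Dong and Tao [7] and Tao and Li [18] later obtained linear rates for related methods under error bound and isocost conditions. The closest result we know is due to Le Thi, Huynh and Pham Dinh [12, Theorem 3.3]. They prove convergence of an enhanced DCA without extrapolation when $\mathcal Y$ is finite, the pieces are strongly convex with locally Lipschitz gradients, and every $f-\psi(\cdot,y)$ satisfies a Łojasiewicz inequality. For infinite $\mathcal Y$ they obtain D-stationarity of accumulation points. The randomized methods of [9, 10] also give subsequential guarantees.

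Our main result, Theorem 1, answers the question of [14]. It covers EDCA, EPDCA$_1$ and EPDCA$_2$, with any compact $\mathcal Y$ and no condition on the active sets. It needs either the KL property of $F$ alone together with a smoothness condition, or definability of $f$ and $g$. Theorem 2 improves the complexity bounds of [14] and drops their Lipschitz assumption on $F$. Theorem 3 dispenses with the nonconvex subproblem of EPDCA$_2$ for definable data. Theorem 4 shows that convergence can fail without the regularity condition, without the enlarged active sets, or with stronger extrapolation.

The obstacle to the usual KL argument is that the index producing $x^{k+1}$ need not be active at $x^k$ or at $x^{k+1}$. The subproblem then yields no subgradient of $F$. We apply the KL inequality instead at an auxiliary proximal point that is never computed, and deduce a lower bound on the decrease available to the algorithm. Related devices appear in the study of Taylor-like models [8], value functions [5] and inf-projections [20]. In the definable case we borrow the conjugate lifting of [13]. The final summation and rate arguments follow [1, 2].

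Section 2 proves the lower bounds on the available decrease. Section 3 contains the convergence and complexity theorems, and Section 4 treats the variant with two subproblems. The examples are in Section 5, followed by closing comments in Section 6.

### 1.1 Notation

We write $\iota_B$ for the indicator function of a set $B$ and $\partial$ for the limiting subdifferential [17]. Let $\mathcal L(x)=\{u:F(u)\le F(x)\}$ and

$$\mathcal A(x,\eta)=\{y\in\mathcal Y:\psi(x,y)\ge g(x)-\eta\},\qquad \mathcal A(x)=\mathcal A(x,0),$$

$$\ell(u;x,y)=\psi(x,y)+\langle\nabla_x\psi(x,y),u-x\rangle .$$

By [16, Theorem 25.7], $\nabla_x\psi$ is continuous on $\Omega\times\mathcal Y$. Danskin's theorem gives $\partial g(x)=\operatorname{conv}\{\nabla_x\psi(x,y):y\in\mathcal A(x)\}$.

## 2 Preliminaries

For $x\in\operatorname{dom}F$, $\alpha>0$ and nonempty $\mathcal Z\subseteq\mathcal Y$, define the gap

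$$G_\alpha(x,\mathcal Z)=F(x)-\inf_{u\in\mathbb R^n,\;y\in\mathcal Z}\Big\{f(u)-\ell(u;x,y)+\frac1{2\alpha}\|u-x\|^2\Big\}.\tag{2.1}$$

It is nondecreasing in $\alpha$ and in $\mathcal Z$, and it is nonnegative if $\mathcal Z$ meets $\mathcal A(x)$. The stationarity notions of [14] can be stated as follows.

**Definition 1.** *A point $x$ is $\epsilon$-approximate $(\alpha,\eta)$-D-stationary if $G_\alpha(x,\mathcal A(x,\eta))\le\epsilon$. It is $(\alpha,\eta)$-D-stationary if this holds with $\epsilon=0$.*

At an $(\alpha,\eta)$-D-stationary point, all directional derivatives of $F$ are nonnegative [14, Proposition 3].

Call $\varphi:[0,\bar r)\to\mathbb R_+$ *desingularizing* if it is continuous and concave, vanishes at $0$, and is $C^1$ on $(0,\bar r)$ with $\varphi'>0$. It has *exponent* $\theta$ if $\varphi'(r)=O(r^{-\theta})$ as $r\downarrow0$. Exponents can be increased, so we always take $\theta\in[\frac12,1)$.

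**Definition 2.** *A lower semicontinuous function $h$ has the KL property (with exponent $\theta$) at $\bar x\in\operatorname{dom}h$ if there is a desingularizing $\varphi$ (with exponent $\theta$) such that*

$$\varphi'(h(x)-h(\bar x))\operatorname{dist}(0,\partial h(x))\ge1$$

*for all $x$ near $\bar x$ with $0<h(x)-h(\bar x)<\bar r$.*

We use three known facts.

- The property holds automatically where $0\notin\partial h(\bar x)$ [2].
- A proper lower semicontinuous function definable in an o-minimal structure has the property on its whole domain. If it is semialgebraic, it has an exponent at each point [2, 4].
- If $h$ is constant on a compact set and has the property at each of its points, then one $\varphi$, a finite sum of local ones, works on a neighborhood of that set [6, Lemma 6].

Our goal in this section is to find $\rho,\bar r>0$ and a desingularizing $\varphi_1$ such that

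$$\varphi_1'\big(F(x)-F(\bar x)\big)\sqrt{G_\alpha(x,\mathcal Z)}\ge1\quad\text{whenever }\|x-\bar x\|\le\rho,\ \ 0<F(x)-F(\bar x)<\bar r.\tag{2.2}$$

**Proposition 1.** *Let $\alpha,\eta>0$, and let $F$ have the KL property at $\bar x$. Assume one of the following.*

(i) *On a neighborhood of $\bar x$, all maps $\nabla_x\psi(\cdot,y)$ are Lipschitz with a common constant $L_\psi$.*

(ii) *$f_n=0$.*

*Then (2.2) holds with $\mathcal Z=\mathcal A(x,\eta)$. If $F$ has exponent $\theta$ at $\bar x$, then $\varphi_1$ can be taken with exponent $\theta$.*

*Proof.* Let $\varphi$ and $\bar r$ be as in Definition 2, and write $r=F(x)-F(\bar x)$.

(i) Put $\lambda=L_\psi+1/\alpha$. Choose a closed ball $B\subset\Omega$ with center $\bar x$ and radius $2\rho$ on which the KL inequality and the Lipschitz condition hold. By uniform continuity we may also require $|\psi(u,y)-\psi(x,y)|\le\eta/2$ for all $u,x\in B$ and $y\in\mathcal Y$. This gives

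$$\mathcal A(u)\subseteq\mathcal A(x,\eta)\qquad\forall u,x\in B.\tag{2.3}$$

Decrease $\bar r$ so that $\bar r\le\lambda\rho^2$.

Given $x$ as in (2.2), let $u$ minimize $F+\lambda\|\cdot-x\|^2$ over $B$. Then

$$D:=F(x)-F(u)\ge\lambda\|u-x\|^2 .$$

Take $y\in\mathcal A(u)$. The Lipschitz condition gives $\ell(u;x,y)\ge g(u)-\frac{L_\psi}2\|u-x\|^2$. By (2.3), the pair $(u,y)$ is admissible in (2.1), so

$$G_\alpha(x,\mathcal Z)\ge D-\frac\lambda2\|u-x\|^2\ge\frac D2.\tag{2.4}$$

Suppose $D<r/2$. Then $\|u-x\|<\rho$, so $u$ is interior to $B$ and $2\lambda(x-u)\in\partial F(u)$. Also $F(u)-F(\bar x)=r-D\in(r/2,r]$. Since $\varphi'$ is nonincreasing, the KL inequality at $u$ shows that

$$D<r/2\quad\Longrightarrow\quad\mu\sqrt D\,\varphi'(r/2)\ge1,\tag{2.5}$$

where $\mu=2\sqrt\lambda$. Define

$$\varphi_1(r)=4\sqrt r+2\sqrt2\,\mu\,\varphi(r/2).\tag{2.6}$$

Its derivative is $2/\sqrt r+\sqrt2\,\mu\,\varphi'(r/2)$. If $D\ge r/2$, then (2.2) follows from (2.4) and the first term. Otherwise it follows from (2.4), (2.5) and the second term.

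(ii) Here $F$ is locally Lipschitz, so $\emptyset\ne\partial F(x)\subseteq\nabla f_s(x)-\partial g(x)$. By Danskin's theorem there is $y\in\mathcal A(x)$ such that $w=\nabla f_s(x)-\nabla_x\psi(x,y)$ satisfies $\|w\|\ge\operatorname{dist}(0,\partial F(x))$. Put $\lambda=L+1/\alpha$. Testing $u=x-w/\lambda$ in (2.1) gives $G_\alpha(x,\mathcal Z)\ge\|w\|^2/(2\lambda)$. Hence $\varphi_1=\sqrt{2\lambda}\,\varphi$ works.

In both cases $\varphi_1$ inherits the exponent of $\varphi$. □

We say that $f$ and $g$ are *definable near $\bar x$* if their restrictions to some closed ball $B\subset\Omega$ centered at $\bar x$ are definable in a common o-minimal structure. In that case one active index is enough.

**Proposition 2.** *Let $\alpha>0$, and let $f$ and $g$ be definable near $\bar x\in\operatorname{dom}F$. Then there are $\rho,\bar r,\varphi_1$ such that (2.2) holds with $\mathcal Z=\{y\}$ for every $y\in\mathcal A(x)$. If $f$ and $g$ are semialgebraic, $\varphi_1$ can be taken with some exponent $\theta$.*

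*Proof.* Let $g_B^*(v)=\max_{x\in B}\{\langle v,x\rangle-g(x)\}$ and

$$E(u,v)=f(u)+\iota_B(u)-\langle u,v\rangle+g_B^*(v).$$

The function $E$ is proper, lower semicontinuous and definable. It equals $F(\bar x)$ on the compact set $\{\bar x\}\times\partial g(\bar x)$. It therefore satisfies the KL inequality, with one pair $(\varphi,\bar r)$, within some distance $\delta>0$ of this set.

Choose $\rho<\delta/4$ smaller than half the radius of $B$. By outer semicontinuity and local boundedness of $\partial g$, we may also require $\operatorname{dist}(v,\partial g(\bar x))<\delta/2$ whenever $v\in\partial g(x)$ and $\|x-\bar x\|\le\rho$. Put $\lambda=1/\alpha$ and decrease $\bar r$ so that $\bar r\le\lambda\rho^2$.

Take $x$ as in (2.2) and $y\in\mathcal A(x)$. Put $r=F(x)-F(\bar x)$ and $v=\nabla_x\psi(x,y)$. Since $v\in\partial g(x)$, we have $x\in\partial g_B^*(v)$ and

$$E(\cdot,v)=f-\ell(\cdot\,;x,y)\quad\text{on }B.$$

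Let $u$ minimize $E(\cdot,v)+\lambda\|\cdot-x\|^2$, and set $D=F(x)-E(u,v)$. As $E(x,v)=F(x)$, we get $D\ge\lambda\|u-x\|^2$, and (2.4) holds again.

Suppose $D<r/2$. Then $\|u-x\|<\rho$, the point $(u,v)$ lies in the KL neighborhood, and $E(u,v)-F(\bar x)\in(r/2,r]$. Since $E$ is a separable convex function plus a bilinear one,

$$\big(2\lambda(x-u),\,x-u\big)\in\partial E(u,v).$$

The KL inequality now gives (2.5) with $\mu=\sqrt{4\lambda+1/\lambda}$. We conclude with (2.6) as before. □

## 3 Enhanced proximal DCAs for DC problems with a compact index set

The following scheme contains the exact algorithms of [14, 15].

**Algorithm 1.**

0. Choose $x^0\in\operatorname{dom}F$, $c>0$ and a bounded sequence $\beta_k\ge0$ with $b:=L\sup_k\beta_k^2<c$. Put $x^{-1}=x^0$ and $k=0$.

1. Put $z^k=x^k+\beta_k(x^k-x^{k-1})$. Choose a compact set $\mathcal Y_k\subseteq\mathcal Y$ that meets $\mathcal A(x^k)$.

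2. For $y\in\mathcal Y_k$, let $\hat x^k(y)$ be the minimizer in $x$ of
$$Q_k(x,y)=f_n(x)+f_s(z^k)+\langle\nabla f_s(z^k),x-z^k\rangle-\ell(x;x^k,y)+\frac c2\|x-x^k\|^2+\frac L2\|x-z^k\|^2 .$$

3. Put $x^{k+1}=\hat x^k(\hat y)$, where $\hat y$ minimizes over $\mathcal Y_k$ one of the scores
$$\text{(R1)}\quad F(\hat x^k(y))+\frac c2\|\hat x^k(y)-x^k\|^2,\qquad\qquad\text{(R2)}\quad Q_k(\hat x^k(y),y).$$

4. Increase $k$ by one and return to Step 1.

**End.**

**Remark 1.** (a) Completing the square gives

$$\hat x^k(y)=\operatorname{prox}_{f_n/(L+c)}\left(\frac{cx^k+Lz^k-\nabla f_s(z^k)+\nabla_x\psi(x^k,y)}{L+c}\right).\tag{3.1}$$

Thus $\hat x^k(\cdot)$ is continuous, both scores are lower semicontinuous, and $\hat y$ exists.

(b) With $\mathcal Y_k=\mathcal A(x^k,\tilde\eta)$, rule (R1) gives EPDCA$_1$ and rule (R2) gives EPDCA$_2$. EDCA is the case $f_s=0$, $L=0$, $c=1$ of EPDCA$_1$. A singleton $\mathcal Y_k$ with $\beta_k=0$ gives PDCA.

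We call a run *enhanced* if $\mathcal Y_k\supseteq\mathcal A(x^k,\tilde\eta)$ for all $k$ and a fixed $\tilde\eta>0$.

### 3.1 Descent estimates and accumulation points

Write

$$d_k=\|x^k-x^{k-1}\|,\qquad H_k=F(x^k)+\frac c2d_k^2,\qquad\Delta_k=H_k-H_{k+1}.$$

For $0<\alpha<(L+c)^{-1}$, put

$$\kappa_\alpha=\max\Big\{1,\ \frac{bL}{(c-b)(\alpha^{-1}-L-c)}\Big\}.$$

Parts (i) and (iii) of the next lemma adapt the arguments of [14, Theorems 2 and 6]. Part (ii) links the algorithm to Section 2.

**Lemma 1.** *Every run of Algorithm 1 has the following properties.*

(i) *$\Delta_k\ge\frac{c-b}2d_k^2$. Consequently $d_k\to0$, and $H_k$ and $F(x^k)$ have a common limit $\zeta\ge F^*$.*

(ii) *$G_\alpha(x^k,\mathcal Y_k)\le\kappa_\alpha\Delta_k$ for $0<\alpha<(L+c)^{-1}$.*

(iii) *If $x^{k_i}\to x^*$, then $F(x^*)=\zeta$. If also $y_i\in\mathcal Y_{k_i}$ and $y_i\to y$, then $G_{1/(L+c)}(x^*,\{y\})\le0$.*

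*Proof.* Convexity of $f_s$ and $\psi(\cdot,y)$, together with the Lipschitz continuity of $\nabla f_s$, gives

$$F(u)+\frac c2\|u-x^k\|^2\le Q_k(u,y)\le f(u)-\ell(u;x^k,y)+\frac c2\|u-x^k\|^2+\frac L2\|u-z^k\|^2 .\tag{3.2}$$

By the left inequality, either rule yields $H_{k+1}\le Q_k(u,y)$ for all $u\in\mathbb R^n$ and $y\in\mathcal Y_k$. For all such $u$ and $y$ we therefore have

$$H_{k+1}\le f(u)-\ell(u;x^k,y)+\frac c2\|u-x^k\|^2+\frac L2\|u-z^k\|^2 .\tag{3.3}$$

(i) Taking $u=x^k$ and $y\in\mathcal Y_k\cap\mathcal A(x^k)$ gives $H_{k+1}\le F(x^k)+\frac b2d_k^2$. This is the stated inequality. The rest follows from $H_k\ge F^*$.

(ii) Let $\gamma=\alpha^{-1}-L-c$. Young's inequality gives

$$\frac L2\|u-z^k\|^2\le\frac{L+\gamma}2\|u-x^k\|^2+\frac b2\Big(1+\frac L\gamma\Big)d_k^2 .$$

Insert this in (3.3) and take the infimum over $u$ and $y$. The result is

$$G_\alpha(x^k,\mathcal Y_k)\le\Big(\Delta_k-\frac{c-b}2d_k^2\Big)+\frac{bL}{\gamma(c-b)}\cdot\frac{c-b}2d_k^2 .$$

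The first bracket is nonnegative by (i), so the right side is at most $\kappa_\alpha\Delta_k$.

(iii) Lower semicontinuity gives $F(x^*)\le\zeta$, so $x^*\in\Omega$. Since $z^{k_i}\to x^*$, passing to the limit in (3.3) yields

$$\zeta\le f(u)-\ell(u;x^*,y)+\frac{L+c}2\|u-x^*\|^2\qquad\forall u.\tag{3.4}$$

In particular, we may use $y_i\in\mathcal Y_{k_i}\cap\mathcal A(x^{k_i})$ and a subsequence along which they converge. Their limit lies in $\mathcal A(x^*)$, so $u=x^*$ gives $\zeta\le F(x^*)$. Thus $F(x^*)=\zeta$, and (3.4) is the second claim. □

### 3.2 Finite length and rate of convergence

**Theorem 1.** *Suppose that $\mathcal L(x^0)$ is bounded. Let $\{x^k\}$ be generated by Algorithm 1, and suppose that one of its accumulation points $x^*$ satisfies one of the following conditions.*

(C1) *The run is enhanced, $F$ has the KL property at $x^*$, and the maps $\nabla_x\psi(\cdot,y)$ have a common Lipschitz constant on a neighborhood of $x^*$.*

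(C2) *The run is enhanced, $F$ has the KL property at $x^*$, and $f_n=0$.*

(C3) *$f$ and $g$ are definable near $x^*$.*

*Then:*

(i) *$\sum_k\sqrt{\Delta_k}<\infty$, $\sum_k\|x^{k+1}-x^k\|<\infty$, and $x^k\to x^*$.*

(ii) *If the run is enhanced, $x^*$ is $(\alpha,\eta)$-D-stationary whenever $0<\alpha\le(L+c)^{-1}$ and $0\le\eta<\tilde\eta$.*

(iii) *Under (C1) or (C2), suppose that $F$ has exponent $\theta$ at $x^*$. If $\theta=\frac12$, then $x^k$ and $F(x^k)$ converge R-linearly. If $\theta>\frac12$, then*

$$\|x^k-x^*\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big),\qquad|F(x^k)-F(x^*)|=O\big(k^{-\frac1{2\theta-1}}\big).$$

*Under (C3) with semialgebraic $f$ and $g$, the same conclusions hold for some $\theta$.*

*Proof.* Since $F(x^k)\le H_k\le H_0=F(x^0)$, the sequence is bounded. By Lemma 1, $r_k:=H_k-F(x^*)$ decreases to $0$, and $d_k\le\nu\sqrt{\Delta_k}$ with $\nu=\sqrt{2/(c-b)}$. If some $r_k$ vanishes, the sequence is eventually constant, and (i) and (iii) are immediate. So assume $r_k>0$ for all $k$ in proving those two parts.

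(i) Fix $\alpha\in(0,(L+c)^{-1})$. Take $\rho,\bar r,\varphi_1$ at $\bar x=x^*$ from Proposition 1 under (C1) or (C2), and from Proposition 2 under (C3). By monotonicity of the gap, (2.2) applies to $x=x^k$ with $\mathcal Z=\mathcal Y_k$.

Consider any $k$ with $\|x^k-x^*\|\le\rho$ and $r_k<\bar r$. There are two cases.

- If $cd_k^2\ge r_k$, then Lemma 1(i) gives $\Delta_k\ge r_k/(c\nu^2)$.
- If $cd_k^2<r_k$, then $r_k/2<F(x^k)-F(x^*)\le r_k$. Now (2.2) and Lemma 1(ii) give $\varphi_1'(r_k/2)\sqrt{\kappa_\alpha\Delta_k}\ge1$.

In both cases the desingularizing function

$$\varphi_2(r)=2\nu\sqrt{cr}+2\sqrt{\kappa_\alpha}\,\varphi_1(r/2)$$

satisfies

$$\varphi_2'(r_k)\sqrt{\Delta_k}\ge1.\tag{3.5}$$

Since $\Delta_k=r_k-r_{k+1}$, concavity yields

$$\sqrt{\Delta_k}\le\varphi_2'(r_k)\Delta_k\le\varphi_2(r_k)-\varphi_2(r_{k+1}).\tag{3.6}$$

As $x^*$ is an accumulation point, there is $K$ with $r_K<\bar r$ and

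$$\|x^K-x^*\|+\nu\varphi_2(r_K)+\nu\sqrt{r_K}\le\rho .$$

Suppose that $x^K,\dots,x^j$ lie within distance $\rho$ of $x^*$. Summing (3.6) gives $\sum_{k=K+1}^jd_k\le\nu\varphi_2(r_K)$. Also $d_{j+1}\le\nu\sqrt{\Delta_{j+1}}\le\nu\sqrt{r_K}$. Hence $\|x^{j+1}-x^*\|\le\rho$.

By induction, (3.5) and (3.6) hold for all $k\ge K$. Summation proves (i), together with the estimate

$$\|x^k-x^*\|\le\nu\varphi_2(r_k)\qquad(k\ge K).\tag{3.7}$$

(ii) Let $y\in\mathcal A(x^*,\eta)$ with $\eta<\tilde\eta$. By continuity, $y\in\mathcal A(x^k,\tilde\eta)\subseteq\mathcal Y_k$ for all large $k$. Now apply Lemma 1(iii).

(iii) The function $\varphi_2$ has exponent $\theta$. By (3.5), there is $a\in(0,1)$ with $r_k-r_{k+1}\ge ar_k^{2\theta}$ for all large $k$. If $\theta=\frac12$, this reads $r_{k+1}\le(1-a)r_k$. If $\theta>\frac12$, convexity of $r\mapsto r^{1-2\theta}$ gives

$$r_{k+1}^{1-2\theta}-r_k^{1-2\theta}\ge(2\theta-1)r_k^{-2\theta}(r_k-r_{k+1})\ge(2\theta-1)a,$$

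so $r_k=O(k^{-1/(2\theta-1)})$. The rates now follow from (3.7), from $\varphi_2(r)=O(r^{1-\theta})$, and from

$$|F(x^k)-F(x^*)|\le\max\Big\{r_k,\frac c2d_k^2\Big\}\le\frac c{c-b}\,r_k .\qquad\square$$

**Remark 2.** Condition (C1) follows from the earlier KL hypotheses.

(a) Restricting the KL inequality for $F(x)+\frac c2\|x-x'\|^2$ to $x'=x$ gives the KL inequality for $F$. So Theorem 1 contains [14, Theorem 3(ii)], with the singleton and separation conditions deleted.

(b) For finite $\mathcal Y$ and $x$ near $x^*$, one has $\mathcal A(x)\subseteq\mathcal A(x^*)$ and $\partial F(x)\subseteq\bigcup_{y\in\mathcal A(x)}\partial(f-\psi(\cdot,y))(x)$. Hence the piecewise Łojasiewicz inequalities assumed in [12] imply the KL property of $F$.

### 3.3 Iteration complexity

Fix $0<\alpha<(L+c)^{-1}$ and consider an enhanced run. By Lemma 1(ii), the computable test

$$\kappa_\alpha\Delta_k\le\epsilon\tag{3.8}$$

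certifies that $x^k$ is $\epsilon$-approximate $(\alpha,\tilde\eta)$-D-stationary. Let $N(\epsilon)$ be the total number of indices at which the test fails. It then succeeds for some $k\le N(\epsilon)$.

**Theorem 2.** *For an enhanced run of Algorithm 1, the following bounds hold.*

(i) *$N(\epsilon)\le\kappa_\alpha(F(x^0)-F^*)/\epsilon$.*

(ii) *Under the hypotheses of Theorem 1, $N(\epsilon)=o(\epsilon^{-1/2})$ as $\epsilon\downarrow0$.*

(iii) *In the setting of Theorem 1(iii), $N(\epsilon)=O(\log(1/\epsilon))$ if $\theta=\frac12$, and $N(\epsilon)=O(\epsilon^{-(2\theta-1)/(2\theta)})$ if $\theta>\frac12$.*

*Proof.* Telescoping gives, for every $k\ge0$,

$$N(\epsilon)\le k+\kappa_\alpha(H_k-\zeta)/\epsilon .$$

The choice $k=0$ proves (i). For (iii), use the bounds on $r_k=H_k-\zeta$ from the preceding proof, with $k$ of the order claimed for $N(\epsilon)$. For (ii), note that

$$\sqrt\epsilon\,N(\epsilon)\le\sum_k\min\{\sqrt\epsilon,\sqrt{\kappa_\alpha\Delta_k}\}.$$

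The right side tends to $0$ by Theorem 1(i) and dominated convergence. □

**Remark 3.** (a) The $O(\epsilon^{-2})$ bounds of [14, Theorems 4 and 7] concern $\alpha=(2L+c)^{-1}$. For this value, $\kappa_\alpha=\max\{1,b/(c-b)\}$.

(b) The order in (i) is attained in the worst case. Given $V>0$, take

$$s=2\sqrt{\epsilon/\alpha},\qquad f_n(x)=sx+\iota_{[0,V/s]}(x),\qquad f_s=g=0,\qquad\beta_k=0,\qquad x^0=V/s.$$

Then $F(x^0)-F^*=V$ and $x^{k+1}=\max\{0,x^k-s/(L+c)\}$. The gap equals $2\epsilon$ at every feasible $x\ge\alpha s$. Thus none of the first $\lfloor\alpha(L+c)V/(4\epsilon)\rfloor$ iterates is $\epsilon$-approximate stationary.

## 4 A proximal DCA with two subproblems for DC problems with infinite supremum

When $\mathcal Y$ is infinite, each iteration of EPDCA$_2$ solves a nonconvex problem globally, which is shown to be tractable in [14] only for special classes. Under (C3) this can be avoided. The idea of keeping one active index while varying the others appears in [12].

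**Algorithm 2.**

0. Fix a sequence $\{w^k\}\subseteq\mathcal Y$ that has every point of $\mathcal Y$ as a subsequential limit.

1. Run Algorithm 1 with $\mathcal Y_k=\{y^k,w^k\}$, where $y^k\in\mathcal A(x^k)$ is arbitrary.

**End.**

One obtains $\{w^k\}$ by listing finite $1/j$-nets of $\mathcal Y$ for $j=1,2,\dots$. Each iteration needs one active index and at most two evaluations of (3.1).

**Theorem 3.** *Suppose that $\mathcal L(x^0)$ is bounded and that $f$ and $g$ are definable in a common o-minimal structure. Then the sequence generated by Algorithm 2 has finite length. Its limit is $(\alpha,\eta)$-D-stationary for all $0<\alpha\le(L+c)^{-1}$ and all $\eta\ge0$.*

*Proof.* Theorem 1 under (C3) gives finite length and a limit $x^*$. Given $y\in\mathcal Y$, choose $w^{k_i}\to y$. Because the entire sequence converges, $x^{k_i}\to x^*$. Lemma 1(iii) then gives $G_{1/(L+c)}(x^*,\{y\})\le0$. As $y$ is arbitrary, $G_{1/(L+c)}(x^*,\mathcal Y)\le0$. □

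## 5 Examples of nonconvergence

We now show that three hypotheses of Theorem 1 cannot be omitted. Let $B$ be the closed ball of radius $2$ about the origin of $\mathbb R^3$, and put

$$F_0(x)=2x_3^2+\iota_B(x).$$

This function is convex and semialgebraic. It has KL exponent $\frac12$, since comparing $x$ with $(x_1,x_2,0)$ gives $\operatorname{dist}(0,\partial F_0(x))\ge\sqrt{2F_0(x)}$.

**Theorem 4.** *Let $\tilde\eta,c>0$ and $L\ge0$. There are instances of (1.1) with compact domain, satisfying Assumption 1, and starting points with the following behavior.*

(i) *$F=F_0$ and $|\mathcal Y|=2$. With $\beta_k\equiv0$, the accumulation points of EPDCA$_1$ and of EPDCA$_2$ fill a circle. This includes EDCA.*

(ii) *$F=F_0$ and every $\psi(\cdot,y)$ is affine. The accumulation points of some run with $\beta_k\equiv0$ and singletons $\mathcal Y_k\subseteq\mathcal A(x^k)$ fill a circle, whereas every enhanced run converges R-linearly.*

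(iii) *Suppose $c<L$, and let $\beta\in(\sqrt{c/L},1)$ be given. The data are semialgebraic, $\mathcal Y$ is finite, every $\psi(\cdot,y)$ is affine, and EPDCA$_2$ run with $\beta_k\equiv\beta$ enters a nonconstant cycle.*

Part (i) uses a smoothing lemma. Its construction comes from the convex extension formulas of [3], and its differentiability argument from [11].

**Lemma 2.** *Let $h:\mathbb R^n\to\mathbb R$ be convex, Lipschitz, and differentiable at each point of a nonempty compact set $S$. Then some convex $C^1$ function $\tilde h\ge h$ agrees with $h$ on $S$. Its gradient also agrees with that of $h$ on $S$.*

*Proof.* The function

$$r\mapsto\sup\{\|v-\nabla h(u)\|:u\in S,\ \|x-u\|\le r,\ v\in\partial h(x)\}$$

is bounded and nondecreasing. It tends to $0$ as $r\downarrow0$, because $S$ is compact and $\partial h$ has a closed graph. Let $\sigma$ be a continuous nondecreasing majorant of it with $\sigma(0)=0$. Put $\chi(r)=r^2+\int_0^{2r}\sigma(t)\,dt$ and

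$$W(x)=\min_{u\in S}W_u(x),\qquad W_u(x)=h(u)+\langle\nabla h(u),x-u\rangle+\chi(\|x-u\|).$$

Each $W_u$ is differentiable, and $W_u\ge h$ because $\chi(r)\ge r\sigma(r)$. The convex envelope $\tilde h$ of $W$ therefore satisfies $h\le\tilde h\le W$, with equality on $S$.

Since $W$ is continuous and grows superlinearly, the infimum defining its convex envelope is attained [17, Corollary 3.47]. So each $x$ is a finite convex combination $\sum\lambda_ix_i$ with $\tilde h(x)=\sum\lambda_iW_{u_i}(x_i)$ for some $u_i\in S$. It follows that

$$\tilde h(x+d)\le\sum\lambda_iW_{u_i}(x_i+d),$$

with equality at $d=0$. A convex function touched from above by a differentiable function is differentiable at the contact point, with the same gradient. Thus $\tilde h$ is differentiable everywhere, hence $C^1$, and $\nabla\tilde h=\nabla h$ on $S$. □

*Proof of Theorem 4.* In (i) and (ii) we take $f_s=0$ and $f_n=F_0+g$, with $g$ constructed below. Set $\lambda=L+c$. With $\beta_k=0$, the subproblem objective is

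$$Q_k(x,y)=F_0(x)+g(x)-\ell(x;x^k,y)+\frac\lambda2\|x-x^k\|^2.\tag{5.1}$$

We first treat $\lambda=1$, and pass to general $\lambda$ after (ii).

*A spiral.* Define

$$t_j=j^{-1/2},\quad p_j=(\cos\log j,\ \sin\log j,\ t_j),\quad e_j=p_j-p_{j-1},\quad s_j=(0,0,4t_j),\quad\varepsilon_j=\frac1{2j^2}.$$

Thus $s_j=\nabla F_0(p_j)$ and $F_0(p_j)=2/j$. The accumulation points of $\{p_j\}$ form the unit circle $\Gamma$ in the plane $x_3=0$. Direct expansion gives

$$j\|e_j\|\to1,\qquad j^2\langle e_j,e_{j+1}\rangle\to1,\qquad j^2\langle s_j,e_j\rangle\to-2.\tag{5.2}$$

Fix a large $J$ and let $S=\Gamma\cup\{p_j:j\ge J\}$. For $j\ge J$ and $u\in S\setminus\{p_j\}$, write $D=\|u-p_j\|$. There are two cases.

- Suppose $u=p_l$ with $j/2\le l\le2j$. The inequality $2\sin(t/2)\ge1-e^{-t}$ on $[0,\log2]$ gives $D\ge|l-j|/\max\{l,j\}$. Hence $|\langle s_j,u-p_j\rangle|\le4|1/l-1/j|\le8D^2$.
- For any other $u$, we have $D\ge|u_3-t_j|\ge t_j/4$. Hence $|\langle s_j,u-p_j\rangle|\le16D^2$.

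For large $J$, these estimates and (5.2) give

$$D\ge\frac1{j+1},\qquad\|e_j\|\le1.1D,\qquad\varepsilon_j\le D^2,\qquad|\langle s_j,u-p_j\rangle|\le16D^2,\tag{5.3}$$

$$D\ge\frac2{j+2}\quad\text{and}\quad\|e_j\|\le0.6D\qquad\text{if }u\ne p_{j\pm1}.\tag{5.4}$$

Let $a=10^4$ and $q(x)=a\|x\|^2$. For $w\in\Gamma$, let $T_w(x)=q(x)-a\|x-w\|^2$. We number the iterations from $k=J$ and start at $x^J=p_J$.

(i) For $j\ge J$, define the affine functions

$$\begin{aligned}T_j(x)&=q(x)-a\|x-p_j\|^2-\tfrac a2\langle e_j,x-p_j\rangle,\\ T_j^+(x)&=T_j(x)+\langle s_j+e_j,x-p_j\rangle-\varepsilon_j,\\ T_j^-(x)&=T_j(x)-2\langle s_j,x-p_j\rangle-\varepsilon_j.\end{aligned}$$

Let $T\in\{T_j,T_j^+,T_j^-\}$ and $u\in S\setminus\{p_j\}$. By (5.3), $|T(u)-T_j(u)|\le33D^2$. Therefore

$$q(u)-T(u)\ge a\big(0.99D^2+\tfrac12\langle e_j,u-p_j\rangle\big)\ge0.44\,aD^2.\tag{5.5}$$

For $i\in\{0,1\}$, let $h_i$ be the maximum of all $T_w$ and of all $T_j,T_j^\pm$ with $j\equiv i\pmod2$. This family of affine functions is compact. We claim that exactly one member attains the maximum at each point of $S$.

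By (5.5), the unique maximizer at $w\in\Gamma$ is $T_w$. Likewise, at $p_k$ with $k\equiv i$ it is $T_k$. In both cases the maximum equals $q$.

Now let $k\not\equiv i$. Then

$$q(p_k)-T_{k+1}(p_k)=\tfrac a2\|e_{k+1}\|^2\le0.6\,a/k^2 .$$

Members with index $k-1$ lie at least $0.99a/k^2$ below $q(p_k)$, by (5.5) and $\langle e_{k-1},e_k\rangle>0$. Members with index other than $k\pm1$, and all $T_w$, lie at least $1.76a/(k+2)^2$ below it, by (5.4) and (5.5). Finally, (5.2) gives $T_{k+1}^-(p_k)<T_{k+1}(p_k)$ and

$$T_{k+1}^+(p_k)-T_{k+1}(p_k)=\big(\tfrac12+o(1)\big)k^{-2}>0 .$$

So the unique maximizer at $p_k$ is $T_{k+1}^+$, and the claim is proved.

By Danskin's theorem, $h_0$ and $h_1$ are differentiable on $S$. Let $\psi(\cdot,i)=\tilde h_i$ be given by Lemma 2, and let $g=\max_i\psi(\cdot,i)$. Then $g\ge T_j$, $g\ge T_j^-$ and $g(p_j)=T_j(p_j)$ for all $j\ge J$.

Suppose $x^k=p_k$. The two linearizations at $p_k$ are $T_k$ and $T_{k+1}^+$. Both indices lie in $\mathcal A(p_k,\tilde\eta)$ once $0.6a/J^2\le\tilde\eta$.

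For the linearization $T_{k+1}^+$, the objective (5.1) is at least

$$F_0(x)-\langle s_{k+1}+e_{k+1},x-p_{k+1}\rangle+\tfrac12\|x-p_k\|^2+\varepsilon_{k+1},\tag{5.6}$$

with equality at $p_{k+1}$. The gradient of the convex function (5.6) vanishes there, so $p_{k+1}$ solves this subproblem. By (3.2), both of its scores are at most

$$F_0(p_{k+1})+\tfrac12\|e_{k+1}\|^2+\varepsilon_{k+1}=F_0(p_k)-(1+o(1))k^{-2}<F_0(p_k)-\varepsilon_k .$$

For the linearization $T_k$, let $\hat x$ be the solution. Compare it with $p_k$, and use $g\ge T_k^-$ and the convexity of $F_0$:

$$F_0(p_k)\ge F_0(\hat x)-2\langle s_k,\hat x-p_k\rangle-\varepsilon_k\ge2F_0(p_k)-F_0(\hat x)-\varepsilon_k .$$

Both scores of $\hat x$ are therefore at least $F_0(\hat x)\ge F_0(p_k)-\varepsilon_k$. Either rule selects $x^{k+1}=p_{k+1}$, and (i) follows by induction.

(ii) For $j>J$, define the affine functions

$$U_j(x)=q(x)-a\langle x-p_{j-1},x-p_j\rangle,\qquad V_j(x)=U_j(x)-\langle s_j+e_j,x-p_j\rangle .$$

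Let $\mathcal Y\subset\mathbb R^4$ be the compact set of coefficient vectors of all $U_j$, $V_j$ and $T_w$. Let $\psi(\cdot,y)$ be the affine function with coefficients $y$.

For $u\in S\setminus\{p_{j-1},p_j\}$, (5.2) and (5.4) give

$$\langle u-p_{j-1},u-p_j\rangle=D^2+\langle e_j,u-p_j\rangle\ge0.4D^2 .$$

Together with (5.3), this shows that $U_j(u)$ and $V_j(u)$ are less than $q(u)$. At $p_j$ both functions equal $q$. At $p_{j-1}$ we have $U_j=q$, and $V_j<q$ by (5.2).

Thus $g=q$ on $S$, the function $U_{k+1}$ is active at $p_k$, and $V_{k+1}$ is active at $p_{k+1}$. At $x^k=p_k$, let $\mathcal Y_k$ consist of the index of $U_{k+1}$. Then (5.1) is bounded below by (5.6) minus $\varepsilon_{k+1}$, with equality at $p_{k+1}$. Hence $x^{k+1}=p_{k+1}$. The statement about enhanced runs follows from Theorem 1 under (C1).

*General $\lambda$.* Replace $t_j$ by $\sqrt{\lambda/j}$, keep $s_j=\nabla F_0(p_j)$, and divide (5.1) by $\lambda$. The constructions then apply to $F_0/\lambda$, $g/\lambda$ and $s_j/\lambda$, and (5.2) is unchanged in these terms. The constant $16$ in (5.3) becomes $A=16\max\{1,1/\lambda\}$, and $33$ becomes $2A+1$. All estimates remain valid with $a=100(2A+1)$ and $J$ large.

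(iii) Since $L\beta^2>c$, there is $\tau\in(\beta,\frac{1+\beta}2)$ with $L\beta(2\tau-1)>c$. Identify $\mathbb R^2$ with $\mathbb C$. For a large integer $N$, put

$$\omega=2\pi/N,\quad v_j=e^{\mathrm ij\omega},\quad P=\operatorname{conv}\{v_j\},\quad P'=\beta e^{\mathrm i\tau\omega}P,\quad M=N^{3/2}.$$

Indices are taken modulo $N$. For $x=(\xi,t)\in\mathbb R^2\times\mathbb R$, define

$$f_s(x)=\tfrac L2\operatorname{dist}(\xi,P')^2,\qquad f_n(x)=\iota_{P\times[0,1]}(x)+(M+L+c)t,$$

$$\psi(x,0)=M\langle v_0,\xi\rangle+Mt,\qquad\psi(x,j)=M\langle v_j,\xi\rangle\quad(0<j<N).$$

Each subproblem separates in $\xi$ and $t$. Start from $x^0=(v_{-1},1)$. The last coordinates of $x^k$ and $z^k$ never exceed $1$, so the solution always has $t=0$. The value of this part does not depend on $j$.

Up to a constant independent of $j$, the other part is

$$\min_{\xi\in P}\ \tfrac{L+c}2\|\xi\|^2-\langle u^k+Mv_j,\xi\rangle,\qquad u^k=c\,\xi^k+L\,\Pi_{P'}\big(\xi^k+\beta(\xi^k-\xi^{k-1})\big),$$

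where $\Pi_{P'}$ is the projection onto $P'$. The normal cone of $P$ at $v_j$ has axis $v_j$ and half-angle $\omega/2$. Since $\|u^k\|\le L+c$ and $1/M=o(\omega)$, the solution is $v_j$ for large $N$. Rule (R2) therefore maximizes $\langle u^k,v_j\rangle$ over $j\in\mathcal A(x^k,\tilde\eta)$.

For large $N$ we have $\mathcal A(x^0,\tilde\eta)=\{0\}$, so $x^1=(v_0,0)$. Suppose now that $\xi^{k-1}=v_{j-1}$ and $x^k=(v_j,0)$. Subtracting the vertex $\beta e^{\mathrm i\tau\omega}v_j$ of $P'$ from the extrapolated point gives

$$v_j\big(1-\beta+\mathrm i\beta(1-\tau)\omega+O(\omega^2)\big).$$

The angle between this vector and that vertex is $\frac{\tau-\beta}{1-\beta}\omega+O(\omega^2)<\omega/2$. So the vertex is the projection, and $u^k=v_j(c+L\beta e^{\mathrm i\tau\omega})$. The angle from $v_j$ to $u^k$ is

$$\frac{L\beta\tau}{c+L\beta}\,\omega+O(\omega^2)\in(\omega/2,\omega).$$

Hence $v_{j+1}$ is the unique best vertex. Its index lies in $\mathcal A(x^k,\tilde\eta)$ for large $N$, because $M(1-\cos\omega)\to0$. Thus $x^{k+1}=(v_{j+1},0)$, and the iterates cycle through the vertices. □

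## 6 Concluding remarks

The enhanced proximal DC algorithms of [14] converge regardless of how many indices exist or are active at the limit. Under (C1) or (C2), the only KL information required concerns the objective at one point. Theorem 4(ii) shows that the enlarged active sets, introduced to improve stationarity, can also restore convergence of the iterates. Theorem 4(i) shows that the question in [14, Remark 5] has a negative answer if only the objective is assumed to be semialgebraic.

Two matters are not settled here. We give no bound on the number of iterations Algorithm 2 needs to reach approximate $(\alpha,\eta)$-D-stationarity. Also, Theorem 4(iii) shows that the extrapolation threshold $\sqrt{c/L}$ is sharp for EPDCA$_2$ when $c<L$, but it does not decide the endpoint, the case $c\ge L$, or the threshold for EPDCA$_1$.
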